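# Tradeoffs between convergence speed and noise amplification when the condition number is unknown: the optimality of averaging

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how fast a first-order algorithm can converge when gradients carry additive white noise and the strong convexity parameter is unknown. For quadratic problems, we consider all algorithms, including nonlinear and adaptive ones, whose modal variances stay bounded as the dimension grows. We prove that each of them is matched in expected error by a weighted average of the iterates of one fixed heavy-ball recursion. Consequently, the settling time $T_s$, as a function of the condition number $\kappa$, obeys

$$\frac{1}{2\pi}\int_1^\infty\frac{d\kappa}{T_s(\kappa)\sqrt{\kappa-1}}\;\le\;1 .$$

Without noise, the conjugate gradient method has $T_s=O(\sqrt\kappa)$. With any positive noise level, even $T_s=O(\sqrt\kappa\log\kappa)$ is impossible. The constraint is exact: averaging attains every settling time that satisfies it and whose reciprocal is concave in $1/\kappa$. For such averages, the best statistical efficiency equals one minus the left-hand side. We also show that an error bound $Ce^{-\omega(t/\sqrt\kappa)}$ is attainable for all $t$ and $\kappa$ if and only if $\int_1^\infty\omega(\tau)\tau^{-2}d\tau<\infty$, and that all such rates extend to smooth strongly convex problems.

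**Index Terms—** Averaging, convex optimization, fundamental limitations, heavy-ball method, noisy gradients, parameter-free algorithms.

## I. Introduction

Momentum shortens the settling time of gradient descent from order $\kappa$ to order $\sqrt\kappa$ [1], but it amplifies gradient noise [2]–[4]. The standard remedy is to average the iterates [5]. Samuelson and Jovanović [6] analyzed two averages of the optimally tuned heavy-ball method on quadratics. A window of fixed length keeps the linear rate and leaves a variance floor, whereas the full average removes the floor and loses the linear rate. Their work raises the question of how much averaging can achieve, and whether more elaborate algorithms can achieve more.

When the strong convexity parameter $m$ is known, fast convergence and vanishing variance can be combined through burn-in, multistage tuning, or gradient transport [7]–[9]. However, $m$ is rarely known, and a main attraction of averaging is that it does not need $m$. With exact gradients this ignorance is harmless, because conjugate gradients and other adaptive schemes accelerate without $m$ [10], [11].

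Less is known about methods whose coefficients are fixed in advance. They cannot improve on gradient descent for all $m$ at once [12], [13], although restart schedules recover acceleration up to logarithmic factors [14], [15]. Under noise, uniform averaging with unit momentum gives polynomial decay of the bias and an optimal variance order [16]. These results do not identify the attainable rates, and they do not limit adaptive algorithms.

In this paper, we settle both matters in terms of the expected error and modal variance used in [6]. Our central result is that noise removes the advantage of adaptation: no algorithm with dimension-free modal variance has smaller expected error than an averaged heavy-ball method. This yields an integral constraint, reminiscent of Bode's, which we show to be attainable.

Our reduction is related to the simulation of adaptive matrix-vector algorithms by block Krylov methods [17], and it samples a random rotation lazily as in [18]. The additional step is to show that noise hides the smallest eigenvalue from the coefficients of the resulting Krylov method. We also use classical ideas from potential theory for matrix iterations [19], [20], Dolph–Chebyshev windows [21], and Ingham's convolution construction [22].

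Section II sets up the problem, Section III states the results, and Section IV works through an example. Section V discusses limitations. All proofs are in the appendix.

*Notation:* $\mathsf T_k$ and $\mathsf U_k$ are the Chebyshev polynomials of the first and second kind, and $y_+:=\max\{y,0\}$. Logarithms are natural. The constant $C$ may change from line to line.

## II. Motivation and background

We minimize an $m$-strongly convex, $L$-smooth function $f:\mathbb R^n\to\mathbb R$ with minimizer $x^\star$ and condition number $\kappa:=L/m>1$. The only access to $f$ is through

$$g^k=\nabla f(x^k)+w^k, \tag{1}$$

where the $w^k$ are independent $\mathcal N(0,\sigma^2I)$ vectors and $\sigma>0$. Gaussianity is used only in the lower bounds.

An *algorithm* chooses queries $x^0,\dots,x^{t-1}$ and an output $z^t$ as arbitrary measurable functions of the previous answers and a random seed. It may depend on $n$, $t$, $L$, and $\sigma$, but not on $m$. It is *linear* if its queries and output are linear combinations of the previous answers, with deterministic scalar coefficients that do not depend on $n$ or $\sigma$.

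Unless stated otherwise, $f$ belongs to the class $\mathcal Q_m^L$ of quadratics

$$f(x)=\tfrac12x^TQx-q^Tx,\qquad mI\preceq Q\preceq LI .$$

Letting $m\to0$ in Polyak's parameters gives unit momentum and the stepsize $\alpha=4/L$:

$$x^0=0,\qquad x^1=-\tfrac{\alpha}{2}g^0,\qquad x^{k+1}=2x^k-x^{k-1}-\alpha g^k. \tag{2}$$

This recursion is undamped and its iterates do not converge. We study its averages

$$z^t=\sum_{k=0}^tc_kx^k,\qquad \sum_{k=0}^tc_k=1, \tag{3}$$

where the weights may depend on $t$.

### A. Modal decomposition

Let a hat denote the component along a unit eigenvector of $Q$ with eigenvalue $\lambda$. Write $u:=\lambda/L=\sin^2(\theta/2)$ with $\theta\in(0,\pi]$, so that $\alpha\lambda=2-2\cos\theta$. The solution of (2) is

$$\hat x^k-\hat x^\star=-\cos(k\theta)\,\hat x^\star-\alpha\sideset{}{'}\sum_{0\le j<k}\mathsf U_{k-1-j}(\cos\theta)\,\hat w^j, \tag{4}$$

where the prime halves the term $j=0$.

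Every linear algorithm satisfies $\mathbb E\hat z^t-\hat x^\star=-r(u)\hat x^\star$ for a *residual polynomial* $r$, that is, a polynomial of degree at most $t$ with $r(0)=1$. For (3), we have $r(u)=\sum_kc_k\mathsf T_k(1-2u)$. Hence every residual polynomial arises from some real weights.

### B. Convergence rate

The worst-case expected error of an algorithm is

$$E^t(\kappa):=\sup\left\{\frac{\|\mathbb Ez^t-x^\star\|}{\|x^\star\|}\;:\;n\ge1,\ f\in\mathcal Q_{L/\kappa}^L,\ x^\star\ne0\right\}.$$

It is nondecreasing in $\kappa$. An *exponent* is a positive nonincreasing function $\gamma$ on $(1,\infty)$. An algorithm *attains* $\gamma$, or the settling time $T_s:=1/\gamma$, if

$$\limsup_{t\to\infty}\ \tfrac1t\log E^t(\kappa)\le-\gamma(\kappa)\qquad\text{for all }\kappa>1 .$$

The heavy-ball method tuned to the true $\kappa$ converges with rate

$$\rho(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

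so that $T_s\approx\sqrt\kappa/2$. When $\sigma=0$, conjugate gradients attain this rate for all $\kappa$ simultaneously.

### C. Noise amplification

For a linear algorithm, let $\hat V^t(\lambda)$ be the variance of $\hat z^t$. A constant disturbance is equivalent to a shift of $q$, so the coefficients of $\hat w^0,\dots,\hat w^{t-1}$ in $\hat z^t$ sum to $-(1-r(u))/\lambda$. The Cauchy–Schwarz inequality gives

$$\hat V^t(\lambda)\ge\frac{\sigma^2(1-r(u))^2}{\lambda^2t}. \tag{5}$$

We define the *efficiency* relative to the Cramér–Rao value $\sigma^2/(\lambda^2t)$ by

$$\eta^t(\lambda):=\frac{\sigma^2}{\lambda^2\,t\,\hat V^t(\lambda)} .$$

From a general algorithm, we ask only that noise amplification in each direction be finite, uniformly in the dimension. An algorithm is *admissible* if, for each $t$ and $\kappa$,

$$\sup\left\{\mathbb E[(v^Tz^t)^2]:\ n\ge1,\ \|v\|=1,\ f\in\mathcal Q_{L/\kappa}^L,\ \|x^\star\|\le1\right\}<\infty. \tag{6}$$

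This bound may grow arbitrarily with $t$ and $\kappa$, and the queries are unrestricted. All linear algorithms are admissible.

## III. Main results

We first show that, in expected error, nothing is gained by going beyond averages of (2).

**Theorem 1:** For every admissible algorithm and every $t$, there are real weights for which the average (3) has worst-case expected error at most $E^t(\kappa)$, simultaneously for all $\kappa>1$.

The theorem covers any admissible use of adaptive restarts, line searches, or curvature estimates based on (1). It leads to the following constraint.

**Theorem 2:** Every admissible algorithm satisfies, for all $t$ and $K>1$,

$$\frac1\pi\int_1^K\frac{\log E^t(\kappa)}{\sqrt{(\kappa-1)(K-\kappa)}}\,d\kappa\;\ge\;t\log\rho(K). \tag{7}$$

If it attains the exponent $\gamma$, then

$$\mathcal I(\gamma):=\frac1{2\pi}\int_1^\infty\frac{\gamma(\kappa)}{\sqrt{\kappa-1}}\,d\kappa\;\le\;1. \tag{8}$$

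The weight in (7) is a probability density. Thus the classical lower bound $\rho(K)^t$ for the hardest condition number $K$ also holds for a geometric mean over the easier ones.

Inequality (8) describes a unit budget that all condition numbers share. Gradient descent with stepsize $1/L$ has $\mathcal I=1$, so it cannot be improved everywhere, in agreement with [12]. However, it spends most of the budget on small $\kappa$. The noiseless conjugate gradient exponent has $\mathcal I=\infty$, so an algorithm that keeps this exponent under noise must have unbounded modal variance.

The next theorem shows that the budget can be spent in any concave way, and it gives the exact cost in variance.

**Theorem 3:** Let $\gamma$ be an exponent that is a concave function of $1/\kappa$. An admissible algorithm attains $\gamma$ if and only if $\mathcal I(\gamma)\le1$. In that case:

(a) There are nonnegative weights for which (3) attains $\gamma$ and
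$$\lim_{t\to\infty}\eta^t(\lambda)=1-\mathcal I(\gamma)\qquad\text{for all }\lambda\in(0,L].$$

(b) For any real weights with which (3) attains $\gamma$,
$$\mathcal I(\gamma)+\limsup_{t\to\infty}\eta^t(\lambda)\le1\qquad\text{for all }\lambda\in(0,L].$$
This part does not require concavity.

(c) A linear algorithm that also averages its gradients attains $\gamma$ with $\eta^t(\lambda)\to1$ for all $\lambda\in(0,L]$.

Parts (a) and (b) give the exact tradeoff between speed and noise for averages of (2). Part (c), which uses the gradient transport of [9], removes the loss of efficiency. No admissible algorithm removes the constraint (8).

**Corollary 1:**

(a) No admissible algorithm attains $T_s=O(\sqrt\kappa\log\kappa)$ as $\kappa\to\infty$. For every $\delta>0$, averaging attains $T_s=O(\sqrt\kappa\log^{1+\delta}\kappa)$ with limiting efficiency arbitrarily close to one.

(b) Let $S(K)$ be the infimum of all $S$ for which an admissible algorithm attains $T_s(\kappa)=S\sqrt\kappa/2$ on $1<\kappa\le K$. Then
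$$\left|S(K)-\tfrac1\pi\log K\right|\le2 .$$

We finally characterize the error bounds that hold uniformly in $t$ and $\kappa$, and we go beyond quadratics.

**Theorem 4:** Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and write $\tau:=t/\sqrt\kappa$. The following are equivalent. Each bound is required for all $t\ge1$ and $\kappa>1$, with $C$ independent of $t$, $\kappa$, $n$, and $f$.

(a) Some admissible algorithm satisfies $E^t(\kappa)\le Ce^{-\omega(\tau)}$.

(b) $\displaystyle\int_1^\infty\omega(\tau)\,\tau^{-2}\,d\tau<\infty$.

(c) For each $\epsilon>0$, there are nonnegative weights and a constant $C$ such that, with $B:=\min\{1,Ce^{-\omega(\tau)}\}$, the average (3) satisfies
$$E^t(\kappa)\le B,\qquad \hat V^t(\lambda)\le(1+\epsilon)(1+B)^2\frac{\sigma^2}{\lambda^2t}\quad\text{for all }\lambda\in[m,L].$$

(d) Some linear algorithm satisfies, for all $\sigma\ge0$ and all $m$-strongly convex, $L$-smooth functions $f$,
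$$\mathbb Ef(z^t)-f(x^\star)\le Ce^{-2\omega(\tau)}\big(f(0)-f(x^\star)\big)+\frac{Cn\sigma^2}{mt}\log^2\big(2+\min\{\tau,\kappa\}\big).$$

To interpret this, let $\ell:=\log(1/\varepsilon)$ for a small target expected error $\varepsilon$. Without knowledge of $m$, averaging needs only $O(\sqrt\kappa\,\ell\log^{1+\delta}\ell)$ iterations. No admissible algorithm succeeds in $O(\sqrt\kappa\,\ell\log\ell)$ iterations for all $\kappa$ and $\varepsilon$.

## IV. An example

Suppose we know only that $\kappa\le K$, and consider

$$\gamma(\kappa)=\frac2S\min\left\{\frac1{\sqrt\kappa},\frac{\sqrt K}{\kappa}\right\}.$$

This exponent is concave in $1/\kappa$. Direct integration gives $\mathcal I(\gamma)=S_0/S$, where

$$S_0=\frac2\pi\left(\operatorname{arccosh}\sqrt K+\sqrt K\arcsin\frac1{\sqrt K}\right). \tag{9}$$

For $K=10^4$ we have $S_0\approx4.01$. The resulting settling times are as follows.

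| Method | $\kappa=10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| Heavy-ball tuned to the true $\kappa$ | 1.5 | 5.0 | 15.8 | 50.0 |
| Heavy-ball tuned to $K$ | 50.0 | 50.0 | 50.0 | 50.0 |
| Gradient descent, stepsize $1/L$ | 9.5 | 99.5 | 999.5 | 9999.5 |
| Average of (2), $S=S_0$ | 6.3 | 20.0 | 63.4 | 200.5 |
| Average of (2), $S=2S_0$, efficiency $1/2$ | 12.7 | 40.1 | 126.8 | 401.0 |

The mean of $\kappa^{-1/2}$ under the density in (7) is $1/M$, where $M\approx26.22$ is the arithmetic-geometric mean of $1$ and $\sqrt K$. Every admissible algorithm therefore needs $S\ge2/(M\log(1/\rho(K)))\approx3.81$. In this range, not knowing $\kappa$ costs a factor between $3.81$ and $4.01$.

## V. Concluding remarks

Under white gradient noise, averages of a single heavy-ball recursion match the expected error of every admissible algorithm. The attainable concave exponents are described by one integral inequality, and its slack is the best efficiency of these averages.

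The lower bounds concern guarantees that are uniform in the dimension and algorithms that observe only noisy gradients. They do not limit adaptation in a fixed dimension, or when only the total mean-square error is of interest. For nonquadratic problems, we have not determined the exact analogue of (8), nor whether the logarithmic factor in Theorem 4(d) is necessary.

## Appendix

### A. Proof of Theorem 1

It suffices to find a residual polynomial $r$ with

$$|r(u)|\le E^t(1/u),\qquad 0<u<1. \tag{10}$$

Indeed, monotonicity of $E^t$ and continuity of $r$ then give $\max_{[1/\kappa,1]}|r|\le E^t(\kappa)$, and $r$ is realized by (3).

*Step 1: Random rotation.* Let $O$ be an independent, uniformly distributed orthogonal matrix. When the algorithm asks for $\tilde x$, query $O\tilde x$ and return $O^T$ times the answer. Multiply its output by $O$.

Given $O$, the algorithm faces a quadratic with the same spectrum, the same $\|x^\star\|$, and the same noise law. The rotated algorithm therefore obeys the original bound $E^t$ and the original bound (6). We work with it from now on, in dimension $n>2t+1$.

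*Step 2: Only inner products matter.* We sample $O$ as it is needed [18]. At any time, $O$ is known on a subspace $\tilde{\mathcal S}$ with image $\mathcal S$. Conditionally on the past, it is a uniformly distributed isometry between their orthogonal complements. Hence the following procedure has the correct law.

- If query $k$, or the output for $k=t$, has a component orthogonal to $\tilde{\mathcal S}$, map its direction to the normalized projection onto $\mathcal S^\perp$ of a fresh vector $\xi^k\sim\mathcal N(0,I)$.
- If an answer has a component orthogonal to $\mathcal S$, choose the preimage of its direction uniformly on the unit sphere of $\tilde{\mathcal S}^\perp$. Include the randomness for this choice in the seed.

Put $y^k:=q-w^k$, so that $g^k=Qx^k-y^k$, and define

$$\Xi:=[\,y^0/\sigma,\dots,y^{t-1}/\sigma,\ \xi^0,\dots,\xi^t\,],\qquad M_j:=\Xi^TQ^j\Xi .$$

In the coordinates of $f$, the procedure only forms linear combinations, inner products, and $t$ products with $Q$. By induction on the queries,

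$$z^t=\sum_{k=0}^{t-1}P_k(Q)\,y^k+\sum_{k=0}^tR_k(Q)\,\xi^k, \tag{11}$$

with polynomials satisfying $\deg P_k\le t-1$ and $\deg R_k\le t$. Their coefficients are measurable functions of the seed and of $M_0,\dots,M_{2t}$. These functions depend on $n$ but not on $f$.

*Step 3: Noise hides one eigenvalue.* Fix $\delta\in(0,L/2)$ and distinct numbers $\mu_0,\dots,\mu_{2t}\in[L-\delta,L]$. For $0<\lambda\le L-\delta$, take

$$Q=\operatorname{diag}(\lambda,\ \mu_0I_N,\dots,\mu_{2t}I_N),\qquad x^\star=e_1 .$$

Let $b^T$ be the first row of $\Xi$. Its law does not depend on $N$, and all other rows are independent standard Gaussian vectors.

Let $\ell_i$ be the Lagrange polynomials of the nodes $\mu_i$. For $j\le2t$,

$$M_j=\lambda^jbb^T+\sum_i\mu_i^jW_i=\sum_i\mu_i^j\big(W_i+\ell_i(\lambda)\,bb^T\big). \tag{12}$$

Here the $W_i$ are independent Wishart matrices of size $p=2t+1$ with $N$ degrees of freedom, and they are independent of $b$.

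For such a matrix $W$ and a fixed symmetric $H$, the density of $W+H$ divided by that of $W$, evaluated at $W$, is

$$\Lambda=\det(I-W^{-1}H)^{(N-p-1)/2}\,e^{\operatorname{tr}H/2}\,\mathbf 1\{W\succ H\}.$$

As $N\to\infty$, $W/N\to I$ and thus $\Lambda\to1$ in probability. The total variation distance $\mathbb E(1-\Lambda)_+$ therefore tends to zero.

Apply this conditionally on $b$ and use dominated convergence. Deleting the terms $\ell_i(\lambda)bb^T$ from (12) then changes the joint law of $b$, $(M_j)$, and the seed by $o(1)$ in total variation. After the deletion, the polynomials in (11) are independent of $b$, and their law does not depend on $\lambda$.

The first coordinate of $y^k$ is $\lambda-w_1^k$. With $u=\lambda/L$, the law of $1-z_1^t$ is therefore within $o(1)$ in total variation of the law of

$$r_N(u)+\zeta_N,\qquad r_N(u):=1-Lu\sum_kP_k(Lu).$$

Here $r_N$ is a random residual polynomial whose law does not depend on $\lambda$. Given the polynomials, $\zeta_N$ is a centered Gaussian variable.

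*Step 4: Passing to the limit.* By (6), $1-z_1^t$ is bounded in $L^2$, so $r_N(u)+\zeta_N$ is tight. Given $r_N$, we have $|r_N(u)+\zeta_N|\ge|r_N(u)|$ with probability at least $1/2$. Hence $r_N(u)$ and $\zeta_N$ are tight. By interpolation at finitely many values of $u$, the coefficients of $r_N$ are tight. Along a subsequence, $r_N$ converges in law to a random residual polynomial $r_\infty$.

Fix $u\le1-\delta/L$. Along a further subsequence, $(r_N,\zeta_N)$ converges in law to a pair $(r_\infty,\zeta)$ with the same law as $(r_\infty,-\zeta)$. Both $r_\infty(u)+\zeta$ and $r_\infty(u)-\zeta$ have the limiting law of $1-z_1^t$. By the $L^2$ bound, they are integrable with mean $\lim\mathbb E[1-z_1^t]$. Averaging the two gives

$$|\mathbb E\,r_\infty(u)|=\lim|\mathbb E[1-z_1^t]|\le E^t(1/u).$$

By interpolation, the coefficients of $r_\infty$ are integrable. Thus $\mathbb Er_\infty$ is a residual polynomial that satisfies (10) for $u\le1-\delta/L$.

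By (6), its value at each fixed $u\le1/2$ is bounded uniformly in $\delta$. A subsequential limit as $\delta\to0$ therefore exists and satisfies (10). ∎

### B. Proof of Theorem 2

Let $\langle\cdot\rangle$ denote the mean under the density in (7). This is the law of $\kappa=\frac{K+1}2+\frac{K-1}2\cos\varphi$ for uniform $\varphi$. Writing $\zeta\in\mathbb C$ as $\frac{K+1}2+\frac{K-1}4(y+1/y)$ gives

$$|\kappa-\zeta|=\tfrac{K-1}4\,|e^{i\varphi}-y|\,|e^{i\varphi}-1/y| .$$

By Jensen's formula, $\langle\log|\kappa-\zeta|\rangle=\log\frac{K-1}4+\big|\log|y|\big|$. For $\zeta=0$ we may take $y=-\rho(K)$. Hence

$$\langle\log|1-\zeta/\kappa|\rangle\ge\log\rho(K)\qquad\text{for all }\zeta\in\mathbb C .$$

The polynomial in (10) factors as $r(1/\kappa)=\prod_{i=1}^t(1-\zeta_i/\kappa)$, where some $\zeta_i$ may vanish. Summing over the factors proves (7).

Suppose that $\gamma$ is attained on $(1,K]$. Since $E^t(\kappa)\le E^t(K)$, the functions $t^{-1}\log E^t$ are bounded above there for large $t$. The reverse Fatou lemma gives

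$$\langle\gamma\rangle\le\log\frac1{\rho(K)}\le\frac2{\sqrt K-1}. \tag{13}$$

Using $K-\kappa\le K$, we obtain

$$\frac1{2\pi}\int_1^K\frac{\gamma(\kappa)}{\sqrt{\kappa-1}}\,d\kappa\le\frac{\sqrt K}{\sqrt K-1}. \tag{14}$$

Letting $K\to\infty$ proves (8). ∎

### C. Two lemmas on averaging windows

For $N\ge1$, define the trapezoidal sums

$$X^N:=\tfrac12x^0+x^1+\dots+x^{N-1}+\tfrac12x^N,\qquad X^0:=0,\qquad X^{-N}:=-X^N .$$

The random variable $J$ below only describes deterministic weights.

**Lemma 1:** Let $D\ge1$ be an integer and let $J$ be a symmetric integer-valued random variable with $|J|\le t-D$. Put $\Phi(u):=\mathbb E\cos(J\theta)$. Then

$$z^t:=\frac1D\sum_j\mathbb P(J=j)\,X^{D+j}$$

is an average (3) with nonnegative weights. It satisfies $|r(u)|\le|\Phi(u)|$ and

$$\hat V^t(\lambda)\le\frac{\sigma^2}{\lambda^2D}\Big(1+|\Phi(u)|+3\sqrt{\mathbb E|J|/D}\Big)^2 .$$

*Proof:* The total weight of $X^N$ is $N$, so the weights of $z^t$ sum to one. The weight $\psi_k(N)$ of $x^k$ in $X^N$ is odd and nondecreasing in $N$. Thus $\mathbb E\psi_k(D+J)\ge\mathbb E\psi_k(J)=0$.

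The trapezoidal sum of $\cos(k\theta)$ is $\frac12\sin(N\theta)\cot(\theta/2)$. By the symmetry of $J$,

$$r(u)=\Phi(u)\,\frac{\sin(D\theta)\cot(\theta/2)}{2D},$$

and the last factor has modulus at most one.

Summing the Chebyshev recurrence gives, for $l\ge1$,

$$(2-2\cos\theta)\big(\mathsf U_0+\dots+\mathsf U_{l-2}+\tfrac12\mathsf U_{l-1}\big)(\cos\theta)=1-\cos(l\theta).$$

By (4), the coefficient of $\hat w^j$ in $\hat z^t$ is $-b_j/(\lambda D)$, halved for $j=0$, where

$$b_j=\mathbb E\Big[\operatorname{sgn}(D+J)\Big(1-\cos\big((|D+J|-j)_+\,\theta\big)\Big)\Big].$$

For $j<D$, compare $b_j$ with

$$\mathbb E[1-\cos((D+J-j)\theta)]=1-\Phi(u)\cos((D-j)\theta).$$

The integrands differ only when $J<j-D$, and then by at most $4$. Hence $|b_j|\le1+|\Phi(u)|+4\,\mathbb P(J<j-D)$. For $j\ge D$, we have $|b_j|\le2\,\mathbb P(|J|>j-D)$.

The squares of the terms $4\,\mathbb P(J<j-D)$ sum to at most $4\,\mathbb E|J|$, because these probabilities are at most $1/2$ and sum to at most $\mathbb E|J|/2$. The squares of the terms $2\,\mathbb P(|J|>j-D)$ also sum to at most $4\,\mathbb E|J|$. Therefore

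$$\Big(\sum_jb_j^2\Big)^{1/2}\le\sqrt D\,(1+|\Phi(u)|)+\sqrt{8\,\mathbb E|J|},$$

which proves the variance bound. ∎

**Lemma 2:** For $a\in(0,1)$ and an integer $d\ge0$, let

$$\Phi_{d,a}(u):=\frac{\mathsf T_d\big(\frac{1+a-2u}{1-a}\big)}{\mathsf T_d\big(\frac{1+a}{1-a}\big)},\qquad G_a(u):=\int_0^{\min\{u,a\}}\frac{dv}{\sqrt{(a-v)(1-v)}} .$$

Then $\Phi_{d,a}(u)=\mathbb E\cos(J\theta)$ for a symmetric integer-valued $J$ with $|J|\le d$, and

$$|\Phi_{d,a}(u)|\le\min\{1,\,2e^{-dG_a(u)}\},\qquad 0\le u\le1 .$$

*Proof:* With $y=\cos\theta=1-2u$, the numerator is $\mathsf T_d\big(y+\frac a{1-a}(1+y)\big)$. Polynomials with nonnegative coefficients in the basis $\{\mathsf T_k\}$ are closed under products and differentiation. Taylor expansion about $y$ shows that the numerator is such a polynomial. Since $\Phi_{d,a}(0)=1$, the normalized coefficients form the law of $|J|$.

For $u\le a$, we have $\operatorname{arccosh}\frac{1+a-2u}{1-a}=G_a(a)-G_a(u)$. For $u\ge a$, the numerator has modulus at most one. The bound follows from the monotonicity of $\cosh$ and from $e^x/2\le\cosh x\le e^x$ for $x\ge0$. ∎

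A product of the polynomials $\Phi_{d,a}$ corresponds to a sum of independent variables $J$, so it can be used in Lemma 1.

### D. Proof of Theorem 3

Necessity of $\mathcal I:=\mathcal I(\gamma)\le1$ is Theorem 2. Assume $\mathcal I\le1$.

*Part (a).* The function $\Gamma(u):=\gamma(1/u)$ is concave and nondecreasing, and $\Gamma(0+)=0$ because $\mathcal I<\infty$. Let $\Gamma'$ be its right derivative. Then $h(u):=\Gamma'(u)\sqrt{1-u}$ is nonincreasing and vanishes as $u\to1$. Hence $h(u)=\chi((u,1))$ for a nonnegative measure $\chi$. Define

$$\nu(a):=\frac1\pi\int_{(a,1)}\frac{d\chi(b)}{\sqrt{b-a}}\ \ge0 .$$

Tonelli's theorem gives

$$\int_0^1\nu(a)\,da=\frac2\pi\int\sqrt b\,d\chi(b)=\frac1\pi\int_0^1\frac{h(u)}{\sqrt u}\,du=\frac1{2\pi}\int_0^1\frac{\Gamma(u)\,du}{u^{3/2}\sqrt{1-u}}=\mathcal I .$$

Since $\int_v^b((a-v)(b-a))^{-1/2}da=\pi$, it also gives $\int_v^1\nu(a)(a-v)^{-1/2}da=h(v)$. Dividing by $\sqrt{1-v}$ and integrating over $v\in(0,u)$ yields

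$$\int_0^1G_a(u)\,\nu(a)\,da=\Gamma(u). \tag{15}$$

Set

$$l:=\lfloor\sqrt t\rfloor,\qquad d:=\lfloor\mathcal I\,(t-l)/l\rfloor,\qquad D:=t-ld\ge l .$$

Let $a_i$ be the $(i-\frac12)/l$ quantile of the density $\nu/\mathcal I$. Apply Lemma 1 with $\Phi:=\prod_{i=1}^l\Phi_{d,a_i}$.

For fixed $u<1$, the map $a\mapsto G_a(u)$ is bounded and continuous. Also, each $G_a$ is nondecreasing. Lemma 2 and (15) thus give

$$\frac1t\log\max_{[u,1]}|\Phi|\le\frac{l\log2}t-\frac dt\sum_{i=1}^lG_{a_i}(u)\longrightarrow-\Gamma(u).$$

Hence $\gamma$ is attained.

Moreover, $D/t\to1-\mathcal I$, $\Phi(u)\to0$ for all $u\in(0,1]$, and $\mathbb E|J|\le d\sqrt l=o(t)$. If $\mathcal I<1$, Lemma 1 gives $\liminf\eta^t(\lambda)\ge1-\mathcal I$. If $\mathcal I=1$, this inequality is trivial. Part (b) supplies the reverse inequality.

*Part (b).* Fix $\lambda$. It suffices to consider a subsequence along which $t\hat V^t(\lambda)$ is bounded.

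By (4), the coefficient of $\hat w^j$ in $\hat z^t$ is $-\alpha p_j$, halved for $j=0$, where

$$p_j:=\sum_{k>j}c_k\,\mathsf U_{k-1-j}(\cos\theta).$$

The Cauchy–Schwarz inequality shows that $\sum_j|p_j|$ is bounded. Since $c_j=p_{j-1}-2p_j\cos\theta+p_{j+1}$ for $j\ge1$ and $\sum_kc_k=1$, the sum $\sum_k|c_k|$ is bounded as well. Thus $E^t(\kappa)\le C$ along the subsequence, for all $\kappa$.

Consider the polynomial

$$H(\zeta):=\tfrac12\sum_kc_k\big(\zeta^{t+k}+\zeta^{t-k}\big).$$

With $\kappa(\varphi):=1/\sin^2(\varphi/2)$, we have $|H(e^{i\varphi})|\le E^t(\kappa(\varphi))$ for $0<|\varphi|<\pi$.

Let $\mathcal P_\varrho$ be the Poisson kernel of radius $\varrho<1$, normalized to have unit integral. Both $\mathcal P_\varrho(\varphi)$ and $E^t(\kappa(\varphi))$ are even and nonincreasing in $|\varphi|$. Subharmonicity of $\log|H|$ and the Hardy–Littlewood rearrangement inequality give

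$$\max_{|\zeta|=\varrho}\log|H(\zeta)|\le\int_{-\pi}^\pi\mathcal P_\varrho(\varphi)\log E^t(\kappa(\varphi))\,d\varphi .$$

By the reverse Fatou lemma, the right-hand side is at most $-tA(\varrho)+o(t)$, where $A(\varrho):=\int\mathcal P_\varrho(\varphi)\gamma(\kappa(\varphi))\,d\varphi$. By Fatou's lemma,

$$\liminf_{\varrho\to1}\frac{A(\varrho)}{\log(1/\varrho)}\ge\int_{-\pi}^\pi\frac{\gamma(\kappa(\varphi))}{4\pi\sin^2(\varphi/2)}\,d\varphi=\mathcal I .$$

Given $\epsilon>0$, fix $\varrho$ with $A(\varrho)\ge(\mathcal I-\epsilon)\log(1/\varrho)$. Cauchy's estimate for the coefficient of $\zeta^{t-k}$ gives

$$|c_k|\le2\,\varrho^{\,k-(1-\mathcal I+\epsilon)t}\,e^{o(t)} .$$

The weights with $k\ge(1-\mathcal I+2\epsilon)t$ are therefore exponentially small. Since $|\mathsf U_k(\cos\theta)|\le k+1$, so are the noise coefficients with these indices.

The remaining noise coefficients sum to $-(1+o(1))/\lambda$, as in the derivation of (5). The Cauchy–Schwarz inequality now gives $\limsup\eta^t(\lambda)\le1-\mathcal I+2\epsilon$. Let $\epsilon\to0$.

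*Part (c).* Following [9], when a method needs its $k$th gradient at $y^k$, query $(k+1)y^k-ky^{k-1}$ and use the mean of all answers so far. The queries average to $y^k$. This mean therefore equals $\nabla f(y^k)+\bar w^k$, where $\bar w^k$ is the mean of $w^0,\dots,w^k$.

With these gradients, and with $J$ and $D$ from part (a), run (2) for $t-D$ steps. Then run $D$ gradient descent steps of size $1/L$, starting from $\sum_j\mathbb P(J=j)\,x^{|j|}$. The residual polynomial is $(1-u)^D\Phi(u)$, so $\gamma$ is attained.

By (4), the first phase ends with modal standard deviation at most $\alpha\sigma t^2$. Hence

$$\sqrt{t\,\hat V^t(\lambda)}\le\alpha\sigma t^{5/2}(1-u)^D+\frac\sigma L\sum_{i=0}^{D-1}(1-u)^i\sqrt{\frac t{t-i}} .$$

The first term vanishes because $D\ge\lfloor\sqrt t\rfloor$. The second tends to $\sigma/\lambda$ by dominated convergence, because $t/(t-i)\le1+i$. Together with (5), this gives $\eta^t(\lambda)\to1$. ∎

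### E. Proof of Corollary 1

If $T_s=O(\sqrt\kappa\log\kappa)$, the integral in (8) diverges. For $0<\delta\le1$, the exponent $c\,\kappa^{-1/2}(5+\log\kappa)^{-1-\delta}$ is concave in $1/\kappa$, as two differentiations show. Its integral $\mathcal I$ is finite and proportional to $c$. Theorem 3(a) with small $c$ proves (a).

For (b), inserting $\gamma=2/(S\sqrt\kappa)$ in (14) gives

$$S\ge\tfrac1\pi(1-K^{-1/2})\log K\ge\tfrac1\pi\log K-1 .$$

Theorem 3 and (9) give $S(K)\le S_0\le\frac1\pi\log(4K)+1$. ∎

### F. Proof of Theorem 4

Clearly (c) implies (a). So does (d), by taking $\sigma=0$ and scalar quadratics, because the residual polynomial of a linear algorithm does not depend on $\sigma$.

*(a) implies (b).* Apply (7) with $K=t^2$ and $t\ge2$. The density is at least $1/(\pi t\sqrt\kappa)$. Substituting $\tau=t/\sqrt\kappa$ gives

$$\frac2\pi\int_1^t\frac{\omega(\tau)}{\tau^2}\,d\tau\le\log C+t\log\frac{t+1}{t-1}\le\log C+3 .$$

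Now let $t\to\infty$.

*(b) implies (c).* For integers $j\ge1$, let $\tau_j:=\inf\{\tau\ge1:\omega(\tau)\ge j\}$, with $\inf\emptyset=\infty$. Then

$$\sum_j\frac1{\tau_j}\le\int_1^\infty\frac{\omega(\tau)}{\tau^2}\,d\tau<\infty .$$

Given $\delta\in(0,1/4)$, choose $j_0$ with $\sum_{j>j_0}1/\tau_j\le\delta$, and let $\mathcal J:=\{j>j_0:\tau_j<t\}$. For every $\kappa>1$,

$$\#\{j\in\mathcal J:\tau_j\le\tau\}\ \ge\ \omega(\tau)-\omega(1)-j_0-1. \tag{16}$$

Take $\Phi:=\prod_{j\in\mathcal J}\Phi_{d_j,a_j}$ with $d_j:=\lceil t/\tau_j\rceil$ and $a_j:=(\tau_j/t)^2$. The total degree is at most $2\delta t$.

Since $G_a(a)\ge2\sqrt a$, each factor with $\tau_j\le\tau$ has modulus at most $2e^{-2}<e^{-1}$ on $[1/\kappa,1]$. The other factors have modulus at most one. By (16), $|\Phi|\le B$ on this interval. Lemma 1 with $D:=t-\sum_jd_j$ proves (c) once $\delta$ is small enough in terms of $\epsilon$.

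*(b) implies (d).* We concatenate blocks of Lan's accelerated method [23]. The second pass below uses geometrically decreasing scales, in the spirit of [24].

A block has parameters $A>0$ and $N\in\mathbb N$ with $N^2\ge8LA$. It starts from $v^0=y^0=x$. With $a_k:=2Ak/(N(N+1))$ and $s_k:=a_1+\dots+a_k$, it performs, for $k=1,\dots,N$,

$$p^k=\frac{s_{k-1}y^{k-1}+a_kv^{k-1}}{s_k},\qquad v^k=v^{k-1}-a_k\big(\nabla f(p^k)+w^k\big),\qquad y^k=\frac{s_{k-1}y^{k-1}+a_kv^k}{s_k},$$

and it returns $y^N$.

We have $La_k^2/s_k\le1/2$. For any $\bar x$ fixed at the start of the block, smoothness and convexity give

$$s_kf(y^k)\le s_{k-1}f(y^{k-1})+a_kf(\bar x)+a_k\langle\nabla f(p^k),v^k-\bar x\rangle+\tfrac14\|v^k-v^{k-1}\|^2 .$$

By the update of $v^k$ and Young's inequality, the last two terms are at most

$$\tfrac12\|v^{k-1}-\bar x\|^2-\tfrac12\|v^k-\bar x\|^2+a_k^2\|w^k\|^2-a_k\langle w^k,v^{k-1}-\bar x\rangle .$$

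Sum over $k$ and use $s_N=A$ and $\sum_ka_k^2\le2A^2/N$. Conditionally on $x$,

$$\mathbb Ef(y^N)\le f(\bar x)+\frac{\|x-\bar x\|^2}{2A}+\frac{2An\sigma^2}N .$$

Choose $\bar x=(x+mAx^\star)/(1+mA)$ and use strong convexity. The expected optimality gaps $\Delta$ and $\Delta^+$ before and after the block then satisfy

$$\Delta^+\le\frac\Delta{1+mA}+\frac{2An\sigma^2}N. \tag{17}$$

The last term is at most $Nn\sigma^2/(4L)$.

*First pass.* Take $\delta=1/18$ above and start from the origin. For each $j\in\mathcal J$, run a block with $N=\lceil8t/\tau_j\rceil$ and $A=N^2/(8L)$. This uses at most $t/2$ queries.

If $\tau_j\le\tau$, then $1+mA\ge9>e^2$. By (16) and (17), the initial gap is multiplied by at most $Ce^{-2\omega(\tau)}$. The noise terms total at most $tn\sigma^2/(8L)$.

*Second pass.* Let $A_i:=2^{-17-i}t^2/L$, and let $I$ be the last index $i\ge0$ with $A_i\ge1/L$. Skip this pass if there is none. For $i=0,\dots,I$, run a block with parameters $A_i$ and

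$$N_i:=\lfloor t/(8k_i^2)\rfloor,\qquad k_i:=1+\min\{i,I-i\}.$$

Since $(i+1)^4\le41\cdot2^i$ and $t^2\ge2^{17+i}$, we have $N_i\ge t/(16k_i^2)$ and $N_i^2\ge8LA_i$. Also, $\sum_iN_i\le t/2$.

If $mA_0<3$, then $\tau$ is bounded by an absolute constant. All noise terms together are then at most $tn\sigma^2/(4L)=\tau^2n\sigma^2/(4mt)$, as required.

Otherwise, let $i^*$ be the last index with $mA_{i^*}\ge3$. Then $i^*\le I$ and $A_{i^*}<6/m$. Block $0$ divides the first-pass noise by at least $mA_0=2^{-17}\tau^2$, which leaves at most $Cn\sigma^2/(mt)$.

Later blocks multiply the noise term of block $i$ by at most $4^{-(i^*-i)_+}$. Since $k_i\le k_{i^*}+|i-i^*|$, the second pass contributes at most

$$\frac{Cn\sigma^2}{mt}\sum_i2^{-|i-i^*|}k_i^2\ \le\ \frac{Cn\sigma^2}{mt}\,k_{i^*}^2 .$$

Finally, $2^{i^*}\le\tau^2$ and $2^{I-i^*}\le6\kappa$. Thus $k_{i^*}\le C\log(2+\min\{\tau,\kappa\})$, which proves (d). ∎
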